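\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand{\Sat}{P_{\textup{sat}}}
\newcommand{\Stable}{P_{\textup{stab}}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the complexity of approximating\\ the diameter of 0/1-polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diameter of a 0/1-polytope specified by $N$ variables and constraints is at most $N$. We show that it is hard to approximate within a factor $N^{1-\eps}$, for every fixed $\eps>0$, and we locate the problem in the polynomial hierarchy. For 0/1-polytopes given by a complete system of linear inequalities, where adjacency is easy to test, it is $\Pi_2^p$-hard to distinguish diameter at most $N^{\eps}$ from diameter at least $N^{1-\eps}$. For the length of a shortest path, or of a shortest monotone path to the optimum, the same gap is NP-hard. The best earlier factors known to us under $\mathrm P\ne\mathrm{NP}$ are a constant slightly above one for the diameter and a logarithm for paths. For convex hulls of the solutions of 9-CNF formulas, where non-adjacency is NP-complete, the complexity rises by exactly one level. Here the diameter problem is $\Pi_3^p$-complete, and it is $\Pi_3^p$-hard even to distinguish diameter at most $34$ from diameter at least $N^{1-\eps}$.
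\end{abstract}

Let $\Phi$ be a Boolean formula in conjunctive normal form (CNF) with $d$ variables. Its \emph{satisfiability polytope} is the convex hull of
\[
\Sat(\Phi)=\{x\in\{0,1\}^d \mid x \text{ satisfies } \Phi\}.
\]
For a clause $C$, let $\ell_C(x)$ be the sum of the values $x_j$ or $1-x_j$ of its literals. Then $\Sat(\Phi)$ is the set of integer solutions of the system
\begin{equation}\label{eq:system}
0\le x_j\le 1 \quad (1\le j\le d),\qquad \ell_C(x)\ge 1\quad (C\in\Phi).
\end{equation}
The formula is called \emph{ideal} if the real solutions of \eqref{eq:system} form exactly the polytope $\conv\Sat(\Phi)$. An ideal formula is thus a 0/1-polytope given by a complete linear description. The \emph{size} $N$ of a formula is the number of its variables plus the number of its clauses. By Naddef's theorem~\cite{Naddef}, the diameter of the graph of a 0/1-polytope is at most its dimension, and hence at most $N$.

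Papadimitriou~\cite{Papadimitriou} proved that non-adjacency of vertices is NP-complete for the traveling salesman polytope, and Matsui~\cite{Matsui} did the same for a simple family of double covering polytopes. Maksimenko showed that Matsui's polytopes occur as faces in many families with NP-complete non-adjacency, satisfiability polytopes among them, and that apart from a segment they never occur in stable set polytopes (see~\cite{Maksimenko}). These results concern the question whether a distance in the graph equals one. They do not say whether the difference between the two kinds of families can still be seen at large distances.

Distances and diameters have been studied mainly for polytopes given by inequalities. Frieze and Teng~\cite{FT} proved that computing the diameter is weakly NP-hard. Sanit\`a~\cite{Sanita} proved strong NP-hardness, and N\"obel and Steiner~\cite{NS} extended it to bipartite perfect matching polytopes. Wulf~\cite{Wulf} showed that for these polytopes the problem is $\Pi_2^p$-complete, and that it is NP-hard to approximate within some constant factor greater than one. For shortest paths, De Loera, Kafer and Sanit\`a~\cite{DKS} excluded factors below two in the monotone case. Cardinal and Steiner~\cite{CS} excluded every constant factor, and Cardinal et al.~\cite{CMS} recently reached $(1-\eps)\ln d$.

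Below we raise the factors for both problems to $N^{1-\eps}$, already for ideal formulas (Theorems~\ref{thm:ideal} and~\ref{thm:path}). By Naddef's theorem this exponent is the best possible for 0/1-polytopes. We also show that NP-complete non-adjacency remains visible at this scale: for formulas with at most nine literals per clause, even such a rough estimate of the diameter is $\Pi_3^p$-hard (Theorem~\ref{thm:sat}).

All three proofs glue many copies of one polytope along a single coordinate. Edges that change this coordinate are traversed in all copies at once, while other edges have to be traversed copy by copy. It then suffices to control the connectivity of the graph formed by the edges of the first kind.

\section{Definitions and conventions}\label{sec:def}

We write $[n]=\{1,\dots,n\}$. The \emph{weight} of a 0/1-vector is the number of its ones. A set $X\subseteq\{0,1\}^d$ is identified with the polytope $\conv X$, so that we may speak of its faces, its edges, the distance $\dist(u,v)$ in its graph, and its diameter $\diam X$. The following standard facts will be used.
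\begin{enumerate}
\item[(F1)] Fixing some coordinates gives a face. Two vertices of a face are adjacent in the face if and only if they are adjacent in $X$.
\item[(F2)] If $u+v=u'+v'$ for two different pairs $\{u,v\}$ and $\{u',v'\}$ of vertices, then $u$ and $v$ are not adjacent.
\item[(F3)] An edge of a product of polytopes is an edge in one factor and a single vertex in each of the others.
\item[(F4)] If a linear function has a unique maximizer, then every vertex is joined to it by a path along which the function strictly increases.
\end{enumerate}

For a complexity class $\mathcal C$, we say that it is \emph{$\mathcal C$-hard to distinguish} one case from another if some polynomial-time map sends the positive instances of a $\mathcal C$-complete problem to the first case and the negative instances to the second. For a 3-CNF formula $\Psi$, the questions
\begin{align}
&\forall s\ \exists w\colon\ \Psi(s,w), \label{eq:pi2}\\
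&\forall s\ \exists w\colon\ \text{no $z$ satisfies } \Psi(s,w,z) \label{eq:pi3}
\end{align}
are complete for $\Pi_2^p$ and $\Pi_3^p$, respectively. Without the variables $s$ they are complete for NP and $\Sigma_2^p$ (see~\cite{Stockmeyer,Wrathall}). Throughout, $s\in\{0,1\}^n$ and $w\in\{0,1\}^m$.

The upper bounds are immediate. Two vertices of $\Sat(\Phi)$ are non-adjacent exactly when the segment between them meets the convex hull of at most $d+1$ other vertices, so adjacency is in coNP. Shortest paths have at most $d$ edges. Hence the question whether $\dist(u,v)\le k$ is in $\Sigma_2^p$, and the question whether $\diam\Sat(\Phi)\le k$ is in $\Pi_3^p$. For ideal formulas adjacency is a rank condition on \eqref{eq:system}, and these classes drop to NP and $\Pi_2^p$.

\section{Fibre powers}\label{sec:power}

Consider a 0/1-polytope with a distinguished last coordinate $t$,
\[
X=(X_0\times\{0\})\cup(X_1\times\{1\}),\qquad X_0\ne\varnothing,\quad X_1\ne\varnothing .
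\]

\begin{definition}
The \emph{cross graph} $H$ of $X$ consists of all vertices of $X$ and of those edges along which $t$ changes. The $L$th \emph{fibre power} of $X$ is
\[
X^{(L)}=(X_0^L\times\{0\})\cup(X_1^L\times\{1\}).
\]
For a vertex $p=(x,t)$ of $X$ we put $p^{(L)}=(x,\dots,x,t)$.
\end{definition}

Distances in $H$ are denoted by $\dist_H$ and may be infinite. The maxima of a linear function on the two layers of $X$ can always be made equal by adding a multiple of $t$. This gives the following familiar description of the edges of a Cayley polytope.

\begin{property}\label{prop:cross}
The vertices $(u,0)$ and $(v,1)$ are adjacent if and only if some linear function has $u$ as its unique maximizer on $X_0$ and $v$ as its unique maximizer on $X_1$. In particular, $H$ has no isolated vertices.
\end{property}

Part (a) of the next lemma is a known gluing principle; see~\cite{Chvatal,CP}.

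\begin{lemma}\label{lem:power}
\textup{(a)} Let $X=\Sat(\Phi)$, and let $\Phi^{(L)}$ be the conjunction of $L$ copies of $\Phi$ that share only the variable $t$. Then $X^{(L)}=\Sat(\Phi^{(L)})$. If $\Phi$ is ideal, so is $\Phi^{(L)}$.

\textup{(b)} If $pq$ is an edge of $H$, then $p^{(L)}q^{(L)}$ is an edge of $X^{(L)}$. Moreover, $\diam X^{(L)}\le\diam H$.

\textup{(c)} For all $p,q\in X$ we have $\dist(p^{(L)},q^{(L)})\ge\min\{L,\dist_H(p,q)\}$.
\end{lemma}

\begin{proof}
(a) The first claim is clear. Let $\Phi$ be ideal, and let $(x^1,\dots,x^L,t)$ satisfy the system \eqref{eq:system} of $\Phi^{(L)}$. Then $x^i=(1-t)u^i+tv^i$ with $u^i\in\conv X_0$ and $v^i\in\conv X_1$. So the point lies between $(u^1,\dots,u^L,0)$ and $(v^1,\dots,v^L,1)$, both of which belong to $\conv X^{(L)}$.

(b) A linear function has a unique maximizer on a product exactly when its part on each factor does. By Property~\ref{prop:cross}, two vertices of $X^{(L)}$ with different $t$ are therefore adjacent if and only if their projections to every copy are adjacent in $H$. Given any two vertices of $X^{(L)}$, join their projections to each copy by a shortest path in $H$. The lengths of these paths have the same parity. Extend the shorter ones to the greatest of these lengths by going back and forth along an edge, and follow all $L$ walks simultaneously.

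(c) By (F1) and (F3), an edge of $X^{(L)}$ that preserves $t$ changes only one copy. In a path with fewer than $L$ edges, some copy is changed by no such edge. The projection of the path to this copy, with repetitions deleted, is a walk from $p$ to $q$ in $H$.
\end{proof}

The lemma already has a consequence for the stable set polytope $\Stable(G)$.

\begin{proposition}
For every fixed $\eps>0$, unless $\mathrm P=\mathrm{NP}$, the diameter of $\Stable(G)$ for a given graph $G=(V,E)$ cannot be approximated in polynomial time within a factor $|V|^{1/2-\eps}$.
\end{proposition}

\begin{proof}
Let $\Gamma$ be a graph on $[n]$ with chromatic number $\chi$. Attach a leaf to each of its vertices, and add a vertex $t$ adjacent to all vertices of $\Gamma$. Let $X$ be the stable set polytope of the resulting graph. A stable set containing $t$ is determined by the set $U\subseteq[n]$ of indices of its leaves. Two stable sets are adjacent in $X$ exactly when their symmetric difference induces a connected subgraph~\cite{Chvatal}. Hence $U$ and $U'$ have a common neighbour in $H$ exactly when $U\bigtriangleup U'$ is stable in $\Gamma$. It follows that $\dist_H(\varnothing,[n])=2\chi$ and $\diam H\le2\chi+2$.

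The power $X^{(2n)}$ is the stable set polytope of a graph with $4n^2+1$ vertices. By Lemma~\ref{lem:power} its diameter lies between $2\chi$ and $2\chi+2$. Finally, for every $\eps>0$ it is NP-hard to approximate $\chi$ within $n^{1-\eps}$~\cite{Zuckerman}.
\end{proof}

Our main results come from polytopes whose cross graph may be disconnected. In the following theorems $0<\eps<1/2$ is fixed and $N$ is the size of $\Phi$.

\begin{theorem}\label{thm:sat}
For formulas $\Phi$ with at most nine literals per clause, it is $\Pi_3^p$-hard to distinguish
\[
\diam\Sat(\Phi)\le34\qquad\text{from}\qquad\diam\Sat(\Phi)\ge N^{1-\eps}.
\]
The same distinction for the distance between two given vertices is $\Sigma_2^p$-hard. Deciding whether the diameter is at most $34$ is $\Pi_3^p$-complete, and deciding whether the distance is at most $34$ is $\Sigma_2^p$-complete.
\end{theorem}

\begin{theorem}\label{thm:ideal}
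For ideal formulas $\Phi$, it is $\Pi_2^p$-hard to distinguish
\[
\diam\Sat(\Phi)\le N^{\eps}\qquad\text{from}\qquad\diam\Sat(\Phi)\ge N^{1-\eps}.
\]
\end{theorem}

\begin{theorem}\label{thm:path}
Let the input consist of an ideal formula $\Phi$, two vertices $p,q$ of $\Sat(\Phi)$, and a linear function $f$ with 0/1 coefficients whose unique maximizer is $q$. It is NP-hard to distinguish the existence of a strictly $f$-increasing path from $p$ to $q$ with at most $N^\eps$ edges from the case $\dist(p,q)\ge N^{1-\eps}$.
\end{theorem}

The system \eqref{eq:system} has at most $2N$ inequalities, and $\eps$ is arbitrary. So, unless $\mathrm P=\mathrm{NP}$, none of the diameter, the distance and the length of a shortest monotone path on a polytope given by $k$ inequalities can be approximated in polynomial time within $k^{1-\eps}$.

\begin{remark}\label{rem:L}
The three proofs end in the same way. Each constructs, in polynomial time, a formula for a polytope $X$. For a positive instance, the relevant paths in $H$ have polynomially bounded length. For a negative instance, $H$ is disconnected, and in the distance problems two specified vertices lie in different components. Let $B\ge35$ be a polynomial bound on both these lengths and the size of the formula, and take $L=B^{\lceil1/\eps\rceil}$. The size $N$ of the formula for $X^{(L)}$ satisfies $L\le N\le BL\le L^{1+\eps}$. Hence $B\le N^\eps$, $L\ge N^{1-\eps}$ and $L>34$, and Lemma~\ref{lem:power} gives the stated gap. It therefore suffices to construct $X$.
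\end{remark}

\begin{remark}
The diameter of a face does not determine the diameter of the polytope, so our results are not transferred by the affine reductions used in~\cite{Maksimenko}. We do not know whether Theorem~\ref{thm:sat} holds for 3-CNF formulas or for double covering polytopes. Nor do we claim Theorems~\ref{thm:ideal} and~\ref{thm:path} for simple polytopes, where exact shortest paths are known to be NP-hard~\cite{BS}.
\end{remark}

\section{Proof of Theorem \ref{thm:sat}}

Take an instance of \eqref{eq:pi3}. Call $s$ \emph{good} if $\Psi(s,w,\cdot)$ is unsatisfiable for some $w$, and \emph{bad} otherwise. By adding a copy of each $s_i$ to the variables $z$, we may assume that $s_i$ occurs only in the two clauses that equate it with its copy.

Replace each $s_i$ by a \emph{block} $\sigma_i=(\sigma_{i1},\sigma_{i2},\sigma_{i3})$ of three variables. Let $\Psi^*(\sigma,w,z)$ be obtained from $\Psi$ by the substitutions
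\[
s_i\ \mapsto\ \sigma_{i1}\vee\sigma_{i2}\vee\sigma_{i3},\qquad
\neg s_i\ \mapsto\ \neg\sigma_{i1}\vee\neg\sigma_{i2}\vee\neg\sigma_{i3}.
\]
A block different from $000$ and $111$ is called \emph{mixed}. It makes both substituted expressions true. Let $\sigma(s)$ be the vector with blocks $(s_i,s_i,s_i)$. The \emph{majority} of $\sigma$ is the vector of the majority values of its blocks.

We use a version of Matsui's construction~\cite{Matsui} that depends on the parameters $\sigma$ and $w$. Let $T$ be the set of 0/1-vectors $(\sigma,w,y,z)$, with $y\in\{0,1\}^2$, of the following three types:
\begin{center}
\begin{tabular}{ll}
type $a$: & $y=00$ and $z=\mathbf 0$;\\
type $b$: & $y=11$ and $z=\mathbf 1$;\\
type $*$: & $y=01$ and $\Psi^*(\sigma,w,z)$, \ or \ $y=10$ and $\Psi^*(\sigma,w,\mathbf 1-z)$.
\end{tabular}
\end{center}
This set is defined by clauses with at most six literals. Over each pair $(\sigma,w)$ there is exactly one vertex $a(\sigma,w)$ of type $a$ and one vertex $b(\sigma,w)$ of type $b$. Replacing any block of a vertex by a mixed block gives a vertex of the same type.

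\begin{lemma}\label{lem:T}
The vertices $a(\sigma,w)$ and $b(\sigma',w')$ are adjacent in $T$ if and only if $(\sigma,w)=(\sigma',w')$ and $\Psi^*(\sigma,w,\cdot)$ is unsatisfiable.
\end{lemma}

\begin{proof}
If the parameters differ, apply (F2) to $a(\sigma,w)+b(\sigma',w')=a(\sigma',w')+b(\sigma,w)$. If they agree and $z$ satisfies $\Psi^*(\sigma,w,\cdot)$, apply it to
\[
a(\sigma,w)+b(\sigma,w)=(\sigma,w,01,z)+(\sigma,w,10,\mathbf 1-z).
\]
In the remaining case the face obtained by fixing $\sigma$ and $w$ has just these two vertices.
\end{proof}

Put $X_0=\{0,1\}^5\times T$. The \emph{level} of a vertex is the weight of its component $c\in\{0,1\}^5$. We use $(2,a)$ as shorthand for a vertex of level $2$ and type $a$, and so on. The subset $X_1\subseteq X_0$ is defined by the following table.
\begin{center}
\begin{tabular}{c|l}
level & vertices that belong to $X_1$\\ \hline
0 & type $a$, with $w=\mathbf 0$ and all blocks mixed\\
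1 & type $b$\\
2 & types $b$ and $*$\\
3 & types $a$ and $*$\\
4 & type $a$\\
5 & the single vertex $o=(\mathbf 1,b(\mathbf 0,\mathbf 0))$
\end{tabular}
\end{center}
Each row is expressed by clauses with at most three literals. Imposing such a clause only for $t=1$ and one value of $c$ takes six more literals. Thus the polytope $X$ with layers $X_0$ and $X_1$ is given by a formula of polynomial size with at most nine literals per clause.

Let $A\subseteq X_0$ consist of the vertices of type $a$ and level at most $3$, of type $*$ and level at most $2$, and of type $b$ and level at most $1$. By (F3), an edge of $X_0$ that leaves $A$ either joins types $a$ and $b$ at the same $c$, or has one of the forms
\[
(3,a)(4,a),\quad (2,*)(3,*),\quad (1,b)(2,b),\quad (2,*)(2,b),\quad (3,a)(3,*).
\]
Comparing this list with the table, we obtain the following.

\begin{property}\label{prop:wall}
An edge of $X_0$ that leaves $A$ either has both ends in $X_1$ or comes from an edge of $T$ between types $a$ and $b$.
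\end{property}

\begin{lemma}\label{lem:bad}
Let $s$ be bad, and let $A_s$ be the set of vertices of $A$ whose component $\sigma$ has majority $s$. If $(u,0)(v,1)$ is an edge of $H$ and one of $u,v$ lies in $A_s$, then both do.
\end{lemma}

\begin{proof}
Assume $u\ne v$, and take a function $f$ as in Property~\ref{prop:cross}. Since $X_1\subseteq X_0$, we have $f(u)>f(v)$, and so $u\notin X_1$.

\textbf{I.} \emph{We have $v\ne o$.} Otherwise $u\in A\setminus X_1$, so the level of $u$ is at most $2$. Choose three zeros in the component $c$ of $u$. Change them to ones in $u$, and change the same coordinates to zeros in $o$. This gives a vertex of $X_0$ and a vertex $(2,b)$ of $X_1$ with sum $u+o$, contrary to (F2).

\textbf{II.} \emph{Both $u$ and $v$ have majority $s$.} Otherwise, for some $i$, one of them has an $i$th block $\alpha$ of weight at most $1$, and the other has an $i$th block $\beta$ of weight at least $2$. If both blocks are mixed, exchange them. If $\alpha=000$ or $\beta=111$, move a one from $\beta$ to $\alpha$ in a position where they differ. In either case both blocks change, both become mixed, and their sum is preserved. The level of $v$ is at most $4$ by~I, so the new vertices again belong to $X_0$ and $X_1$. This contradicts (F2).

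\textbf{III.} \emph{Both $u$ and $v$ lie in $A$.} Let $F$ be the face of $X_0$ obtained by fixing all coordinates in which $u$ and $v$ agree. By~II, in the $i$th block at least one coordinate is fixed to $s_i$. So in every vertex of $F$ this block is mixed or equals $(s_i,s_i,s_i)$. Since $s$ is bad, $\Psi^*(\sigma,w,\cdot)$ is satisfiable for all $(\sigma,w)$ that occur in $F$. By Lemma~\ref{lem:T}, no edge of $F$ joins types $a$ and $b$.

By (F4) there is a strictly $f$-increasing path from $v$ to $u$ in $F$. All its vertices after $v$ lie outside $X_1$, because $v$ maximizes $f$ on $X_1$. By Property~\ref{prop:wall} this path neither enters nor leaves $A$.
\end{proof}

\begin{lemma}\label{lem:good}
If every $s$ is good, then $\diam H\le34$.
\end{lemma}

\begin{proof}
Say that $u\in X_0$ and $v\in X_1$ are \emph{linked} if they lie in a face of $X_0$ that contains no vertex of $X_1$ other than $v$. Take a linear function maximized exactly on this face, and perturb it slightly so that its unique maximizer is $u$. By Property~\ref{prop:cross}, $(u,0)$ is adjacent to $(v,1)$. The same holds with $u=v$, so linked vertices satisfy $\dist_H((u,0),(v,0))\le2$. We show that every vertex of $X_0$ is joined to $o$ by at most eight links.

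First consider the vertices outside $A$.
\begin{itemize}
\item Level $5$ is a face, so its vertices are linked to $o$.
\item A vertex $(3,b)$ is linked to $o$ through the face that fixes $y=11$ and the three ones of $c$.
\item A vertex of level $4$ is linked to $(4,a)$ through the face that fixes $c$, $\sigma$ and $w$.
\item The edges $(5,a)(4,a)$, $(4,*)(3,*)$ and $(3,b)(2,b)$ of $X_0$ are links.
\end{itemize}
Hence every vertex outside $A$ is joined to $o$ by at most four links, and a vertex $(2,b)$ by at most two.

Now take a vertex of $A$ whose component $\sigma$ has majority $s$. Obtain $\sigma'$ from $\sigma$ by flipping one bit in each block that is not mixed. The smallest subcube $S$ containing $\sigma(s)$ and $\sigma'$ contains $\sigma$, and $\sigma'$ is its only point with all blocks mixed. Put $\rho=(\mathbf 0,a(\sigma',\mathbf 0))\in X_1$. In the face of $X_0$ that lies over $S$ we have the following links.
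\begin{itemize}
\item All vertices of level $0$ are linked to $\rho$.
\item A vertex $(2,a)$ is linked to $\rho$ through the face that fixes $y=00$ and the three zeros of $c$.
\item A vertex of level $1$ is linked to $(1,b)$ through the face that fixes $c$, $\sigma$ and $w$.
\item The edges $(0,b)(1,b)$, $(1,*)(2,*)$ and $(2,a)(3,a)$ are links.
\end{itemize}
So the given vertex is joined to $\rho$ by at most four links.

Choose $w^*$ for which $\Psi(s,w^*,\cdot)$ is unsatisfiable, and any $c$ of weight $2$. Then $\rho$ is linked to $(c,a(\sigma(s),w^*))$. By Lemma~\ref{lem:T} this vertex forms an edge, and hence a link, with $(c,b(\sigma(s),w^*))$. Two more links lead to $o$.

Thus every vertex of $H$ is at distance at most $2\cdot8+1=17$ from $(o,0)$.
\end{proof}

If some $s$ is bad, then $A_s\ne\varnothing$ and $o\notin A_s$, so $H$ is disconnected by Lemma~\ref{lem:bad}. Otherwise $\diam H\le 34$. If there are no variables $s$, the same two lemmas apply to the distance between $(o,0)$ and $(u,0)$, where $u$ is any fixed vertex of level $0$ and type $a$. Remark~\ref{rem:L} and the upper bounds of Section~\ref{sec:def} complete the proof.\qed

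\section{Separated formulas}

For the remaining theorems we need a supply of ideal formulas. We obtain it by cutting faces off a cube so that the cuts do not interfere with each other. Cubes with removed vertices have been studied before, for example in~\cite{AADK,CL}; we prove the facts that we need.

Call a formula \emph{separated} if any two of its clauses contain opposite literals of at least two variables.

\begin{lemma}\label{lem:sep}
A separated formula is ideal. The ends of an edge of its polytope either differ in one coordinate, or differ in two variables of a clause that is violated by a third corner of the square they span.
\end{lemma}

\begin{proof}
Start with the cube and add the inequalities one at a time. Let $P$ be the current polytope and $C$ the next clause. On the cube, $\ell_C+\ell_{C'}\ge2$ for every other clause $C'$. Hence
\[
P\cap\{\ell_C=1\}=[0,1]^d\cap\{\ell_C=1\}.
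\]
This section is the product of a simplex and a cube. Its vertices are the 0/1-vectors with exactly one true literal in $C$, and its edges have the stated form.

A vertex of $P\cap\{\ell_C\ge1\}$ is a vertex of $P$ or of the section, so it is a 0/1-vector. An edge of $P\cap\{\ell_C\ge1\}$ is an edge of the section or lies in an edge of $P$. In the latter case it is that whole edge, since its ends are 0/1-vectors.
\end{proof}

A \emph{pattern} is a subset of $\{0,1\}^d$ obtained by fixing some coordinates. Two patterns \emph{clash} in a coordinate if they fix it to different values.

\begin{definition}
A family of patterns with labels $\tau\in\{0,1\}$ is \emph{admissible} if any two patterns clash in at least one coordinate, and any two with the same label clash in at least two. Points of the patterns are called \emph{active}. The \emph{move graph} $M$ on $\{0,1\}^d$ joins each active point to every point obtained from it by flipping one coordinate fixed by its pattern.
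\end{definition}

Given an admissible family, let $X\subseteq\{0,1\}^{d+1}$ be obtained from the cube by removing $R\times\{\tau\}$ for each pattern $R$ with label $\tau$. Each removal is expressed by one clause. The resulting formula is separated, and hence ideal.

\begin{lemma}\label{lem:move}
Let $u$ lie in a pattern with label $\tau$, and let $v$ be obtained by flipping a coordinate fixed by this pattern. Then $(u,1-\tau)(v,\tau)$ is an edge of $H$. For any vertices $p=(x,t)$ and $q=(x',t')$ of $X$,
\[
\dist_M(x,x')\le\dist_H(p,q)\le2\dist_M(x,x')+1 .
\]
\end{lemma}

\begin{proof}
By admissibility, $(u,1-\tau)$ and $(v,\tau)$ belong to $X$. They span a square whose corner $(u,\tau)$ has been removed. So they lie in a face with at most three vertices and are adjacent. Thus every edge of $M$ lifts to an edge of $H$. Over each point of $\{0,1\}^d$ there is either one vertex of $X$ or two vertices adjacent in $H$. This gives the upper bound. By Lemma~\ref{lem:sep}, every edge of $H$ projects to a point or to an edge of $M$, which gives the lower bound.
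\end{proof}

In both constructions below the coordinates are divided into a \emph{code} and \emph{data}. Every pattern fixes the whole code. The condition that it imposes on the data, if any, is called its \emph{guard}.

\section{Proof of Theorem \ref{thm:ideal}}

Take an instance of \eqref{eq:pi2} with clauses $C_1,\dots,C_r$, where $r\ge1$ and each clause has three literals on distinct variables. By Lemma~\ref{lem:move} and Remark~\ref{rem:L} it suffices to construct an admissible family whose move graph has polynomial diameter if \eqref{eq:pi2} is true, and is disconnected otherwise.

The data will be $x=(s,w)$. The codes will contain a corridor in which $w$ can first be chosen and the clauses are then tested one by one. The vector $s$ can be changed only after leaving the corridor.

Put $K=m+2r$. Take an induced path $p_0,\dots,p_K$ in a cube $\{0,1\}^k$ with $k=O(\log(n+K))$ and $2^k\ge n+m$. Such paths (snakes in a box~\cite{Kautz}) are easy to construct, since two more coordinates double the length: traverse the path with suffix $00$, repeat its last vertex with suffix $01$, and traverse it backwards with suffix $11$.

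A \emph{node} is a pair $(j,\alpha)$ with $0\le j\le K$ and $\alpha\in\{0,1,2,3\}$, except that the pairs $(m+2i-1,0)$, $i\in[r]$, are omitted. We call $j$ its \emph{position}. Let $\eta_0=000$, $\eta_1=100$, $\eta_2=010$, $\eta_3=001$, and let $g(j,\alpha)$ be the vector $(p_j,\eta_\alpha)$ with every coordinate written twice. These vectors are at Hamming distance $2$ for the pairs of nodes $(j,\alpha),(j+1,\alpha)$ and for the pairs $(j,0),(j,\alpha)$ with $\alpha\ne0$. For all other pairs of distinct nodes the distance is at least $4$.

A code is a triple $(g,e,h)\in\{0,1\}^{2k+6}\times\{0,1\}\times\{0,1\}^4$. Choose arbitrary distinct vectors $g^1,\dots,g^{n+m}\in\{0,1\}^{2k+6}$, and introduce the following patterns.
\begin{center}
\begin{tabular}{l|l|l}
pattern & code & guard\\ \hline
node $(m+2i-1,\alpha)$, $i\in[r]$ & $(g(m+2i-1,\alpha),0,0000)$ & literal $\alpha$ of $C_i$ is true\\
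any other node $(j,\alpha)$ & $(g(j,\alpha),0,0000)$ & none\\
inner writer $j\in[m]$ & $(g(j,0),1,0000)$ & $w_j=1$\\
exit $i\in[r-1]$ & $(g(m+2i,0),0,1100)$ & $C_i$ is false\\
exit $r$ & $(g(K,0),0,1100)$ & none\\
outer writer $i\in[n+m]$ & $(g^i,0,1111)$ & $x_i=1$
\end{tabular}
\end{center}
The inner writer $j$ is assigned position $j$. Let $I$ be the union of the patterns of the nodes and the inner writers, and let $\delta(u)$ be the Hamming distance from a point $u$ to $I$.

For every code $c$ that does not occur in the table, add the \emph{outer pattern}
\[
\{(c,x)\mid \delta(c,x)\ge3\},
\]
provided that this set is nonempty. It is indeed a pattern. The guard of a node or an inner writer is at most one literal, and the distance from $(c,x)$ to its pattern is the distance between the codes, plus one if that literal is false. So for fixed $c$ the condition $\delta(c,x)\ge3$ is a conjunction of literals and constants.

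Label each pattern by the parity of the weight of its code. Each code carries at most one pattern, so the family is admissible. There are $2^{2k+11}$ codes, so it is constructed in polynomial time.

\begin{lemma}
If for some $s$ no $w$ satisfies $\Psi(s,w)$, then $M$ is disconnected.
\end{lemma}

\begin{proof}
Let $W$ consist of the points of $I$ that have this value of $s$ and whose data satisfy every clause $C_i$ with $m+2i-1\le j$, where $j$ is the position of the point. The set $W$ contains points of position $0$ and no point of position $K$.

Every edge of $M$ has an active end. So two consecutive active points $u,u'$ on a path are at Hamming distance at most $2$, and every coordinate in which they differ is fixed by the pattern of $u$ or of $u'$. It suffices to show that $u\in W$ implies $u'\in W$.

The point $u'$ does not belong to an outer pattern or an outer writer, since $\delta(u')\le2$. If it belonged to exit $i$, then $u$ would be at the node $(m+2i,0)$ with the same data. For $i<r$ this contradicts the guard of the exit, and for $i=r$ it gives $u$ position $K$. Hence $u'\in I$.

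Suppose that $u$ and $u'$ have the same data. Their positions differ by at most one. If $u'$ has position $m+2i-1$, its guard ensures that $C_i$ is true. So $u'\in W$.

Suppose that their data differ. Then their codes differ in at most one coordinate. The codes cannot be equal, since points of one pattern agree in all its fixed coordinates. So the two patterns are a node $(j,0)$ and the inner writer $j$. Only $w_j$ changes, and $j\le m$. Again $u'\in W$.
\end{proof}

\begin{lemma}
If \eqref{eq:pi2} is true, then $\diam M=O(k(n+m)+r)$.
\end{lemma}

\begin{proof}
We use two kinds of moves. First, two active points with the same data and with codes at distance at most $2$ are joined by at most two edges. Second, suppose that the code of a writer is at distance $1$ from the code of an unguarded pattern. Then a point of that pattern can flip the writer's data bit in three steps: go to the code of the writer, flip the bit, and return. The middle step is an edge because one of its ends satisfies the guard.

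Let $D$ be the set of points whose component $h$ has weight $3$. They all belong to unguarded outer patterns. In $D$ we may change $g$ and $e$ bit by bit, change $h$ by passing through $1111$, and flip any data bit with its outer writer. So any two points of $D$ are at distance $O(k(n+m))$ in $M$. It remains to reach $D$ from an arbitrary point $u$ in $O(m+r)$ steps.

\textbf{I.} Let $\delta(u)\ge2$. If $h=1111$, then $u$ is adjacent to $D$. Otherwise raise the bits of $h$ one at a time until its weight is $3$. Each step increases $\delta$ by one, so each new point has $\delta\ge3$. Its code is not in the table: the codes of nodes, inner writers and exits carry only points with $\delta\le2$, and outer writers have $h=1111$. Hence each new point is active, and the steps are edges of $M$. This case covers the points of the exits, which have $\delta=2$.

\textbf{II.} Let $\delta(u)=1$. Then $u$ differs from a point of $I$ in one coordinate. This coordinate is fixed by the pattern of that point, since $u\notin I$. So one edge leads to $I$.

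\textbf{III.} Let $u\in I$. A bounded number of steps leads to an unguarded node $(j,0)$ with the same data. If $j=m+2i$ with $i\ge1$, there are two possibilities. If $C_i$ is false, go to exit $i$. If $C_i$ is true, pass through the node of one of its true literals to $(m+2i-2,0)$, and repeat. In $O(r)$ steps we reach an exit or a node $(j,0)$ with $j\le m$. In the latter case, walk along the nodes $(0,0),\dots,(m,0)$ and use the inner writers to replace $w$ by a vector $w^*$ that satisfies $\Psi(s,w^*)$. Then walk through the nodes of true literals to $(K,0)$, and go to exit $r$.
\end{proof}

This proves Theorem~\ref{thm:ideal}.\qed

\section{Proof of Theorem \ref{thm:path}}

Let $\Psi(w)$ be a 3-CNF formula with $m$ variables and $r\ge1$ clauses. The data contain a bit $x_\lambda$ for each of the $2m$ literals $\lambda$. We call $(x_{w_i},x_{\neg w_i})$ the $i$th \emph{pair}. The code is a sequence of blocks: $m$ writing blocks of five bits, then $r$ testing blocks of six bits, and then $m$ closing blocks of five bits.

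For $0\le j\le2m+r$, the $j$th \emph{boundary} is the unguarded pattern whose first $j$ blocks consist of ones and whose other blocks consist of zeros. In each of the remaining patterns one block is \emph{current}, the earlier blocks consist of ones, and the later blocks consist of zeros. These patterns are listed below; each alternative is a separate pattern.
\begin{center}
\begin{tabular}{l|l|l}
current block & its value & guard\\ \hline
writing block $i$ & $11000$ & pair $i$ is $00$\\
 & $11100$ & pair $i$ is $10$, or is $01$\\ \hline
testing block of & $110000$ & $x_{\lambda_1}=1$\\
$\lambda_1\vee\lambda_2\vee\lambda_3$ & $001100$ & $x_{\lambda_2}=1$\\
 & $000011$ & $x_{\lambda_3}=1$\\
 & $111100$, $110011$ or $001111$ & none\\ \hline
closing block $i$ & $11000$ & pair $i$ is $10$, or is $01$\\
 & $11100$ & pair $i$ is $11$
\end{tabular}
\end{center}
A current block has at least two ones and at least two zeros. So a pattern in the table clashes with every boundary in at least two coordinates, and with every pattern that has another current block in at least four. Two boundaries, or two patterns with the same current block, also clash in at least two coordinates. We give all patterns the label $1$ and obtain an admissible family.

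Let $p=(\mathbf 0,0)$ and $q=(\mathbf 1,0)$, and let $f$ be the sum of all coordinates other than $t$. The point $\mathbf 1$ is active, so $(\mathbf 1,1)\notin X$. Hence $q$ is the unique maximizer of $f$ on $X$, and $q^{(L)}$ is the unique maximizer of the corresponding sum on $X^{(L)}$.

Suppose that $\Psi$ is satisfiable. Starting from $\mathbf 0$, write a satisfying assignment into the pairs, pass each testing block through a true literal, and raise all pairs to $11$ in the closing blocks. This gives a sequence of active points from $\mathbf 0$ to $\mathbf 1$. Each point $u'$ in it is obtained from the preceding point $u$ by raising the two coordinates in which their patterns clash. Let $v$ be obtained from $u$ by raising one of them. By Lemma~\ref{lem:move}, $(u,0),(v,1),(u',0)$ is a path in $H$. So $H$ contains a strictly $f$-increasing path from $p$ to $q$ with $12m+6r$ edges. By Lemma~\ref{lem:power}(b) it gives a strictly increasing path of the same length in $X^{(L)}$.

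Conversely, suppose that $p$ and $q$ are connected in $H$. Then $M$ contains a path from $\mathbf 0$ to $\mathbf 1$, which we take without repeated vertices. Consecutive active points on it belong to different patterns, and differ in exactly two coordinates, those in which the patterns clash. Therefore the path passes from one block to the next only through their common boundary, and pair $i$ changes only between two patterns of writing block $i$ or of closing block $i$.

Stop the path when it first reaches boundary $m+r$, and consider its last earlier visit to boundary $m$. No closing block has been entered yet. Before this visit, the last departure from writing block $i$ was from the value $11100$ to boundary $i$. So at this visit every pair is $10$ or $01$, and the data encode an assignment. From then on the data do not change. The path passes through a value of weight two in every testing block, and the guards of these values show that the assignment satisfies $\Psi$.

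Remark~\ref{rem:L} completes the proof.\qed

\end{document}
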